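# The Sample Complexity of the Normalization Function in Empirical Risk Minimization with $f$-Divergence Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalization function of empirical risk minimization with $f$-divergence regularization (ERM-$f$DR) satisfies an ODE, which suggests computing it by sampling at several regularization factors. The limits of every such method are determined for the $\alpha$-divergences with $\alpha<1$. Let the reference measure give mass at least $1/M$ to the risk minimizers, and let $\kappa=(1-\alpha)/(2-\alpha)$. Given exact samplers for all ERM-$f$DR solutions, $M^{\kappa}/\epsilon^2$ draws are necessary and, up to logarithms, sufficient for tolerance $\epsilon$. Hence the reduction from counting to sampling, whose cost is polylogarithmic in $M$ for relative entropy, breaks down. With a fixed schedule of regularization factors, the exponent is $\min\{1,2\kappa\}$. If the auxiliary measure appearing in the ODE can also be sampled, these two exponents become $0$ and $\kappa$. Finally, a smooth $f$ is constructed for which all these samplers together are essentially no better than the reference measure alone.

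## I. Introduction

The solution to ERM-$f$DR is explicit except for one real number, its normalization factor [1]–[4]. Daunas, Esnaola and Perlaza [1] study this number as a function of the regularization factor. They show that it obeys an ODE driven by the expected risk under an auxiliary probability measure. They also compute it by bisection, assuming that expectations under the reference measure are tractable. The extended version [3] retains such an assumption.

For relative entropy, the assumption can be avoided. In that case the ODE is the identity behind thermodynamic integration [5], and annealing turns samplers for the Gibbs measures into an estimator of the partition function [6]–[10]. If the minimizers have reference mass $1/M$, which is typically exponentially small in the dimension, a number of draws polylogarithmic in $M$ suffices. This holds even with a schedule fixed in advance [9].

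This paper determines how much of that gain survives for other divergences. For the $\alpha$-divergence with $\alpha<1$, a fixed tolerance and a fixed small regularization factor, the optimal number of draws is $M^{e+o(1)}$. The exponent $e$ is as follows, with $\kappa=(1-\alpha)/(2-\alpha)$.

| Measures that can be sampled | Fixed schedule | Adaptive schedule |
|---|---|---|
| Reference measure | $1$ | $1$ |
| All ERM-$f$DR solutions | $\min\{1,2\kappa\}$ | $\kappa$ |
| All solutions and auxiliary measures | $\kappa$ | $0$ |

The reverse relative entropy has $\kappa=1/2$, and the Hellinger divergence has $\kappa=1/3$. The lower bounds in the second row also hold for the Jensen–Shannon divergence, with $\kappa=1/2$. Moreover, an example shows that under the assumptions of [1] alone, no entry of the table can be brought below $1$.

The closest earlier lower bounds concern Gibbs measures and grow only logarithmically with $M$ [8], [10]. Block and Shetty [11] characterize the estimation of a multiplicative constant from draws of the reference measure, which is the setting of the first row. Annealing along power-mean paths [12] also estimates a multiplicative constant, and it uses explicitly known unnormalized densities. In ERM-$f$DR the unknown lies inside a nonlinearity, so even the shape of the likelihood ratio between two solutions must be learned.

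## II. Preliminaries

The letter $C$ denotes positive constants that depend only on $f$ and may change between occurrences. Two standard tools are used.

The first is Le Cam's two-point method [14, Ch. 2]. Let $\mathsf h^2(P,P')=1-\int\sqrt{dP\,dP'}$. Two laws that can be told apart with success probability $2/3$ satisfy $\mathsf h^2\ge1/18$. For independent draws, $\mathsf h^2$ is subadditive. For $n$ adaptively selected draws, successive conditioning bounds it by $n$ times the largest value for one draw.

For Bernoulli laws with parameter $p(\vartheta)$, let $J=(p')^2/(p(1-p))$ be the Fisher information. Since $|(\arcsin\sqrt p)'|=\sqrt J/2$, the laws at $\vartheta_0<\vartheta_1$ satisfy

$$\mathsf h^2\le\frac{\vartheta_1-\vartheta_0}{8}\int_{\vartheta_0}^{\vartheta_1}J\,d\vartheta. \tag{1}$$

The second tool is a relative deviation bound; see [15] for a general version.

**Lemma 1.** Let $\eta,\delta\in(0,1/2)$ and $\sigma\in(0,1]$. The empirical distribution function $\hat G$ of $O(\eta^{-2}\sigma^{-1}\log\frac1{\eta\sigma\delta})$ independent draws from $G$ satisfies $|\hat G-G|\le\eta(G+\sigma)$ everywhere, with probability at least $1-\delta$.

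*Proof:* By the quantile transform, $G$ may be taken uniform. Bernstein's inequality and a union bound give half the claimed deviation at all multiples of $\eta\sigma/4$. Monotonicity covers the remaining points. ∎

## III. The Learning Problem

Let $Q$ be a reference probability measure on a set of models, and let $\mathsf L$ be an empirical risk with values in $[0,1]$. For $\lambda>0$, the ERM-$f$DR problem is

$$\min_{P\ll Q}\ \int\mathsf L\,dP+\lambda\int f\Big(\frac{dP}{dQ}\Big)dQ .$$

As in [1, Algorithm 1], the essential infimum of $\mathsf L$ is known, and it is taken to be $0$. Only the law $\mu$ of $\mathsf L$ under $Q$ matters below. It is assumed to belong to

$$\mathcal C_M=\{\text{probability measures }\mu\text{ on }[0,1]:\ \mu\{0\}\ge1/M\}.$$

This holds, for instance, if $Q$ is uniform on $M$ models. Every $\mu\in\mathcal C_M$ arises from constant predictors in $[0,1]$, the absolute loss and the single label $0$.

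The following assumption is in force throughout.

**(a)** The function $f$ is $C^2$ on $(0,\infty)$, with $f(1)=0$, $\ddot f>0$ and $\dot f(0^+)=-\infty$.

Then $\varphi=\dot f^{-1}$ is an increasing bijection from $(-\infty,\dot f(\infty))$ onto $(0,\infty)$. Let

$$I_\lambda(\beta)=\int\varphi\Big(-\frac{\beta+x}{\lambda}\Big)d\mu(x),$$

with $I_\lambda(\beta)=\infty$ if $-\beta/\lambda\ge\dot f(\infty)$. Because of the atom at $0$, this function decreases continuously from $\infty$ to $0$. The *normalization function* $N(\lambda)$ is the unique root of $I_\lambda=1$.

By [2, Theorem 1], the law of the risk under the solution is the measure $P_\lambda$ below. Its law under the auxiliary measure of [1, Theorem 3] is $\Pi_\lambda$:

$$\frac{dP_\lambda}{d\mu}(x)=\varphi\Big(-\frac{N(\lambda)+x}{\lambda}\Big),\qquad \frac{d\Pi_\lambda}{d\mu}(x)\propto\dot\varphi\Big(-\frac{N(\lambda)+x}{\lambda}\Big).$$

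The ODE of [1] reads $\lambda\dot N(\lambda)=N(\lambda)+\int x\,d\Pi_\lambda$. The measure $\Pi_\lambda$ is an escort measure in the sense of Naudts [13]. For relative entropy, $\Pi_\lambda=P_\lambda$. By convention, $P_\infty=\Pi_\infty=\mu$.

**Definition 1 (Estimator).** An estimator knows $f$, $M\ge8$, a target $\lambda_0>0$ and a tolerance $\epsilon\le1/10$. A *solution draw* at $\lambda\in(0,\infty]$ is an independent sample from $P_\lambda$. An *auxiliary draw* is one from $\Pi_\lambda$. For every $\mu\in\mathcal C_M$, the estimator must return, with probability at least $2/3$, a real $\beta$ such that

$$|I_{\lambda_0}(\beta)-1|\le\epsilon. \tag{2}$$

It may be randomized, and its cost is its worst-case number of draws. Its schedule is *fixed* if all requests are chosen before any draw is seen, and *adaptive* otherwise.

Condition (2) is the output requirement of [1, Algorithm 1]. The access model is the usual one for partition functions, in which a draw reveals the energy of a sample [8], [10].

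## IV. Lower Bounds on the Number of Draws

The first result needs only the following growth condition.

**(b)** For some $\alpha<1$ and $K\ge1$, it holds that $\ddot f(u)\ge1/(Ku)$ on $(0,1]$ and $\ddot f(u)\le Ku^{\alpha-2}$ on $[1,\infty)$.

The $\alpha$-divergence, for which $\ddot f_\alpha(u)=u^{\alpha-2}$, satisfies (b). So does the Jensen–Shannon divergence, with $\alpha=0$, since it has $\ddot f(u)=1/(u(1+u))$. Set

$$c=\frac1{1-\alpha},\qquad \kappa=\frac1{1+c}=\frac{1-\alpha}{2-\alpha},\qquad\text{so that}\quad c\kappa=1-\kappa .$$

**Theorem 1.** Assume (a) and (b), and let $\lambda_0\le\big(2\dot f(\infty)-2\dot f(1/2)\big)^{-1}$. Every estimator needs at least

1. $M/(C\epsilon^2)$ draws, if it samples only $\mu$;
2. $M^\kappa/(C\epsilon^2)$ draws, if it uses solution draws;
3. $M^{\min\{1,2\kappa\}}/(C\epsilon^2\log M)$ draws, if it uses solution draws on a fixed schedule;
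4. $M^\kappa/(C\epsilon^2)$ draws, if $f=f_\alpha$ and it uses both kinds of draws on a fixed schedule.

*Proof:* Consider $\mu=q\delta_0+(1-q)\delta_s$, with $s\in[1/2,1]$ and $q$ between $q_0=1/M$ and $q_1=(1+9\epsilon)/M\le1/4$.

*Separation.* When it is finite, $I_{\lambda_0}(\beta)=\varphi_s+q(\varphi_0-\varphi_s)$, where $\varphi_x=\varphi(-(\beta+x)/\lambda_0)$. The condition on $\lambda_0$ gives $\varphi_s\le1/2$. If (2) holds for $q_0$, then $q_0(\varphi_0-\varphi_s)\ge0.4$. Replacing $q_0$ by $q_1$ then raises $I_{\lambda_0}(\beta)$ by at least $3.6\epsilon$, so (2) fails for $q_1$. Thus an estimator distinguishes $q_0$ from $q_1$, for every $s$.

By (1), it remains to bound the Fisher information of one draw about $\log q$. Primes denote derivatives in $\log q$. A draw from $\mu$ has information $q/(1-q)$, which proves item 1.

*Solution draws.* Let $p=P_\lambda\{0\}$, $u=p/q\ge1$ and $v=(1-p)/(1-q)\le1$. These satisfy

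$$\dot f(u)-\dot f(v)=s/\lambda. \tag{3}$$

By (b), the odds of the point $0$ under $\Pi_\lambda$ satisfy

$$\rho=\frac{q\,\ddot f(v)}{(1-q)\ddot f(u)}\ \ge\ \frac{p\,u^{1/c}}{K^2(1-p)}. \tag{4}$$

Differentiating (3) gives $p'=(p+\rho qv)/(1+\rho)$. Hence the information of a solution draw satisfies

$$J_P\le 2E+3q,\qquad E=\frac{p}{(1+\rho)^2(1-p)} .$$

If $p\le q^\kappa$, then $E\le Cp\le Cq^\kappa$. If $p\ge q^\kappa$, then (4) gives $E\le Cp^{-1}(q/p)^{2/c}\le Cq^\kappa$. Therefore $J_P\le Cq^\kappa$ for every $\lambda$, which proves item 2.

*Fixed schedules.* Let $s$ be uniform on $[1/2,1]$. The schedule is independent of $s$, so it suffices to bound the average of the information over $s$, for each $\lambda$ and $q$. The values of $s$ with $u\le2$ contribute at most $Cq$. Where $u\ge2$, equation (3) and condition (b) give

$$ds\le\frac{ds}{s}=\frac{(1+\rho)\ddot f(u)}{q(\dot f(u)-\dot f(v))}\,dp\le C(1+\rho)\,u^{-1/c}\,\frac{dp}{p}. \tag{5}$$

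Using (4) for $p\ge q^\kappa$,

$$\int J_P\,ds\le Cq+C\int_q^{q^\kappa}p\Big(\frac qp\Big)^{1/c}\frac{dp}p+C\int_{q^\kappa}^1\Big(\frac qp\Big)^{2/c}\frac{dp}p .$$

The function $p(q/p)^{1/c}$ is monotone, and equals $q$ and $q^{2\kappa}$ at the endpoints of the first integral. The second integral is at most $Cq^{2\kappa}$. This proves item 3.

*Auxiliary draws.* For $f_\alpha$, one has $\rho=\frac q{1-q}(u/v)^{1+1/c}$. Moreover, $|u'/u|=|p'/p-1|\le1$, and (4) gives

$$|v'/v|=\frac{p-qv}{(1+\rho)(1-p)}\le C.$$

Thus $|(\log\rho)'|\le C$, and an auxiliary draw has information $J_\Pi\le C\rho/(1+\rho)^2$. If $u\le2$, then $\rho\le Cq$. If $p\le q^\kappa$, then $\rho\le Cpu^{1/c}$. By (5),

$$\int J_\Pi\,ds\le Cq+C\int_q^{q^\kappa}dp+C\int_{q^\kappa}^1\Big(\frac qp\Big)^{1/c}\frac{dp}p\le Cq^\kappa .$$

Together with $J_P\le Cq^\kappa$, this proves item 4. ∎

For every $f$ satisfying (a), $O(M\epsilon^{-2}\log(M/\epsilon))$ draws from $\mu$ suffice. Indeed, Lemma 1 with $\sigma=1/M$ and $\eta=\epsilon/4$ estimates the integrals of all nonnegative nonincreasing functions within a factor $1\pm\epsilon/2$. The root of the empirical version of $I_{\lambda_0}=1$ then satisfies (2). The next theorem shows that, for a general $f$, this is nearly optimal.

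**Theorem 2.** Let $\omega(M)\to\infty$ arbitrarily slowly, and let $\lambda_0=\epsilon=1/10$. There is a $C^\infty$ function $f$ satisfying (a) such that, for infinitely many $M$, every adaptive estimator using both kinds of draws needs at least $M/\omega(M)$ draws.

*Proof:* In this proof the constants are absolute. The function $\varphi$ is built in stages, starting from $\varphi(t)=e^t$ for $t\le t_1=2$. Suppose it is smooth on $(-\infty,t_k]$, with $\dot\varphi>0$ and $t_k\le3-2^{1-k}$. Let $B$ bound $\varphi$ and $\dot\varphi$ there. Choose an integer $M\ge2^{k+1}$ such that $M/B$ and $\omega(M)/B$ exceed a large constant.

*The instances.* Consider $q\delta_0+w\delta_{1/2}+(1-q-w)\delta_1$, with the last two weights at least $1/4$. At those two points the density of $P_\lambda$ is at most $4<e^2$. Hence, however $\varphi$ is extended, $t=-N(\lambda)/\lambda$ solves

$$q\varphi(t)+e^t\big(w\xi+(1-q-w)\xi^2\big)=1,\qquad \xi=e^{-1/(2\lambda)}. \tag{6}$$

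The first instance has $q=1/M$ and $w$ uniform on $[1/3,1/2]$. Let $\xi_w$ be the positive solution of (6) with $t=t_k$. It lies in $[e^{-3}/2,\,3e^{-2}]$ and is strictly decreasing in $w$, so its law has no atoms. The second instance has $q=2/M$ and the weight $w'$ that yields the same $\xi_w$. From (6), $|w'-w|\le CB/M$.

*The extension.* Choose $\gamma\in(0,1)$ so that every interval of length $\gamma$ contains $\xi_w$ with probability at most $3^{-M}/10$. Extend $\varphi$ smoothly, with $\dot\varphi>0$, so that for some $0<\delta\le\min\{\gamma/4,1/M\}$:

- $\varphi(t_k+\delta)\le\varphi(t_k)+\gamma/4$;
- $\dot\varphi=M^2$ from $t_k+\delta$ up to the point $t_{k+1}$ at which $\varphi=M$.

Then $t_{k+1}-t_k\le2/M\le2^{-k}$. After all stages, $\varphi$ maps $(-\infty,\lim t_k)$ onto $(0,\infty)$, and $f(u)=\int_1^u\varphi^{-1}$ satisfies (a).

*One draw.* If $\xi\ge\xi_w$, then $t\le t_k$ in both instances. Both $P_\lambda$ and $\Pi_\lambda$ give mass at most $CB/M$ to $0$, and split the rest in the proportion $w:(1-q-w)\xi$.

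If $\xi\le\xi_w-\gamma$, the left side of (6) is at most $1-\gamma$ at $t_k$, and less than $1$ at $t_k+\delta$. Since also $\varphi(t)\le1/q\le M$, both instances have $t\in[t_k+\delta,t_{k+1}]$. Their $P_\lambda$-masses at $1/2$ and at $1$ therefore agree within a factor $1\pm CB/M$. Also, $\Pi_\lambda\{1/2,1\}\le1/(qM^2)\le1/M$ in both.

Consequently, unless $\xi\in(\xi_w-\gamma,\xi_w)$, a draw of either kind has laws within total variation $CB/M$ in the two instances.

*The estimator.* Given its internal randomness, an estimator with $n\le M$ draws has at most $3^M$ values of $\xi$ in its decision tree. With probability at least $9/10$, none is in the exceptional interval. The two runs can thus be coupled to agree, except with probability $1/10+CBn/M$.

At $\lambda_0=1/10$, the points $1/2$ and $1$ contribute at most $e^{-2}$ to any finite value of $I_{\lambda_0}(\beta)$. If (2) holds in the first instance, the atom at $0$ contributes more than $0.76$. It then contributes more than $1.5$ in the second instance, where (2) fails. The outputs must therefore differ with probability at least $1/3$, which gives $n\ge M/(CB)\ge M/\omega(M)$. ∎

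## V. Analysis of the $\alpha$-Divergences

### A. Upper Bounds and Properties

This section shows that all exponents in Theorem 1 are attained. Let $\Lambda=\log\big(M(1+1/\lambda_0)/\epsilon\big)$.

**Theorem 3.** Let $f=f_\alpha$ with $\alpha<1$. For every $\lambda_0>0$, there are estimators that use

1. $CM^{\kappa}\Lambda^7/\epsilon^2$ solution draws, adaptively;
2. $CM^{\min\{1,2\kappa\}}\Lambda^6/\epsilon^2$ solution draws, on a fixed schedule;
3. $(\Lambda/\epsilon)^C$ auxiliary draws, adaptively;
4. $M^\kappa(\Lambda/\epsilon)^C$ auxiliary draws, on a fixed schedule.

Adding a constant to $\dot f$ shifts $N$ by a known amount. Hence take $\dot f(u)=-cu^{-1/c}$, and define

$$Z(b)=\int(b+x)^{-c}d\mu,\qquad W(b)=\int(b+x)^{-c-1}d\mu,\qquad\sigma=M^{-\kappa}.$$

The regularization factor is replaced by $z=(c\lambda)^{-c}$, with target $z_0$. Then $b=b(z)=N(\lambda)$ solves $Z(b)=z$, and $I_{\lambda_0}(\beta)=Z(\beta)/z_0$. Write $b_0=b(z_0)$ and, for $x\ge0$,

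$$d\nu_z=z\,dP_\lambda=(b+x)^{-c}d\mu,\qquad F_z(x)=\nu_z[0,x],$$

$$H_z(x)=\Pi_\lambda[0,x],\qquad D_z(x)=(b+x)W(b).$$

For $z'<z$, the density $d\nu_{z'}/d\nu_z=\big(\frac{b(z)+x}{b(z')+x}\big)^c$ is increasing in $x$.

**Lemma 2.** For $\mu\in\mathcal C_M$ and $0<z'<z$, the following hold.

(i) $\max\{z^{-1/c}-1,(Mz)^{-1/c}\}\le b(z)\le z^{-1/c}$.

(ii) $F_z\le D_z$, $\ \sigma z\le D_z(0)$, and $(b(z)/b(z'))^c\ge(z'/z)^{1/\sigma}$.

(iii) $b(z)^{-c}$ is convex in $z$, and $F_z(x)=\int_0^zH_{z''}(x)\,dz''$.

(iv) $0\le H_z-H_{z'}\le(c+1)\log\frac{b(z')}{b(z)}$, and $|H_z(x)-\mu[0,x]|\le(c+1)/b(z)$.

*Proof:* Item (i) follows from $\max\{(b+1)^{-c},b^{-c}/M\}\le Z(b)\le b^{-c}$.

The bound $F_z\le D_z$ is immediate. Jensen's inequality gives $W^{1-\kappa}\ge Z$, and the atom gives $bW^\kappa\ge\sigma$. Their product is $bW\ge\sigma z$. Since $dz=-cW\,db$, it follows that $-d\log b^c/d\log z\le1/\sigma$, which completes (ii).

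The derivative of $b^{-c}$ in $z$ is $1/\int(\frac b{b+x})^{c+1}d\mu$, which is nondecreasing in $z$. Also, $\partial_zF_z=H_z$ and $F_z\le z$. This gives (iii).

Passing from $z$ to $z'$ reweights $\Pi_\lambda$ by an increasing function with values in $[(b(z)/b(z'))^{c+1},1]$. Passing from $\mu$ to $\Pi_\lambda$ reweights by a function with values in $[(\frac b{b+1})^{c+1},1]$. This gives (iv). ∎

Set

$$\tau=\frac{\epsilon}{2c+1},\qquad R=2+\frac4\tau,\qquad g=2^{1/c}.$$

If $z_0\le R^{-c}$, then $\beta=z_0^{-1/c}$ satisfies (2) without any draws. Assume henceforth that $z_0>R^{-c}$. For $z\in[R^{-c}/2,z_0]$, Lemma 2(i) gives $\log(b(z)/b_0)\le C\Lambda$.

The next lemma selects a risk level $m$. As $b$ increases, the risks near $m$ keep substantial weight until the risks above $m$ become significant, which occurs at a point $b^\star$. These objects are used only in the analysis.

**Lemma 3.** There exist $0\le m^-\le m\le m^+$ with $m\le1$, a mass $a>0$, and $b^\star\in[b_0,\infty]$ with the following properties. Write

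$$y(b)=b+m,\qquad T=\frac{y(b)}{b+x},\qquad\zeta(b)=\int_{x>m}T^{c+1}(1-T)\,d\mu,\qquad A_z=a\,y(b(z))^{-c}.$$

Call $z\in[R^{-c}/2,z_0]$ *active* if $y(b(z))\le2g^2y(b^\star)$. Then:

(i) $y(b_0)\le2z_0/W(b_0)$ and $b_0+m^+\le2(b_0+m^-)$.

(ii) If $b^\star<\infty$, then $\zeta(b^\star)\ge a$.

(iii) Every active $z$ satisfies

$$\nu_z[m^-,m]\ge A_z,\qquad D_z(m)\le C\Lambda A_z,\qquad\Pi_\lambda[m,m^+]\ge1/(C\Lambda). \tag{7}$$

*Proof:* Under $\Pi_{\lambda_0}$, the mean of $b_0+x$ is $z_0/W(b_0)\le b_0/\sigma$. Hence $b_0+x\in[b_0,2z_0/W(b_0)]$ with probability at least $1/2$. Cover this range by $C\Lambda$ closed subintervals whose endpoints have ratio at most $2$. One of them, say $[b_0+m^-,b_0+m^+]$, has probability at least $1/(C\Lambda)$. Let $2a=\mu[m^-,m^+]$, and let $m$ be a median of $\mu$ on this interval. Let $b^\star=\inf\{b\ge b_0:\zeta(b)\ge a\}$. Items (i) and (ii) follow, as does the first bound in (7).

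Let $\Psi(b)=y^{c+1}W(b)=\int T^{c+1}d\mu$. The choice of the interval gives $\Psi(b_0)\le C\Lambda a$. Since $T\ge1$ for $x\le m$,

$$\frac{d\Psi}{d\log y}=(c+1)\int T^{c+1}(1-T)\,d\mu\le(c+1)\zeta(b).$$

Thus $\Psi\le C\Lambda a$ at active points with $b\le b^\star$. At the other active points, $W$ is smaller than at $b^\star$ and $y$ is larger by a factor of at most $2g^2$, so the same bound holds. The last two bounds in (7) follow from $D_z(m)=\Psi y^{-c}$ and $\Pi_\lambda[m,m^+]\ge2^{-c-1}a/\Psi$. ∎

The central step is a comparison with a second instance $\tilde\mu\in\mathcal C_M$, whose quantities carry a tilde. The objects of Lemma 3 always refer to $\mu$. Fix $\eta=\epsilon/(C_0\Lambda^2)$, with $C_0$ a sufficiently large constant.

**Lemma 4.** Let $z_0>z_1>\dots>z_n$, with $z_n\in[R^{-c}/2,R^{-c}]$, and let the index $j$ refer to $z_j$. Suppose that every active $z_j$ satisfies

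$$y_{j+1}\le g\,y_j\quad\text{if }j<n, \tag{8}$$

$$\tilde F_j(x)\ge F_j(x)-\eta D_j(x)\quad\text{for all }x\ge0, \tag{9}$$

$$\tilde F_j(x)\le F_j(x)+\eta D_j(m)\quad\text{for all }x\le m. \tag{10}$$

Then $\tilde b_0<b_0+\tau y_0$.

*Proof:* Suppose that $\tilde b_0\ge b_0+\tau y_0$, and let $r_j(x)=(\tilde b_j+x)/(b_j+x)$. It is shown first that this discrepancy persists at all active points, and then that it contradicts conservation of mass near $b^\star$.

*Step 1: Persistence.* Let $z_i>z_j$ be active, with $\tilde b_i\ge b_i$. Let $S=[m^-,m]$, $w=d\nu_j/d\nu_i$ and $\tilde w=d\tilde\nu_j/d\tilde\nu_i$. The function $\tilde w$ is increasing, and $\tilde w(m)\le2^c\tilde w(m^-)$ by Lemma 3(i).

By (7), (9) and (10), the measures $\nu_i$ and $\tilde\nu_i$ differ by at most $C\Lambda\eta\,\nu_i(S)$ on each subinterval of $S$. The same holds at index $j$. Integrating over the level sets of $\tilde w$ gives

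$$(1-C\Lambda\eta)\int_S\tilde w\,d\nu_i\le\int_S\tilde w\,d\tilde\nu_i=\tilde\nu_j(S)\le(1+C\Lambda\eta)\int_Sw\,d\nu_i .$$

Since $\tilde w/w=(r_i/r_j)^c$,

$$r_j(x)\ge(1-C\Lambda\eta)\,r_i(x)\quad\text{for some }x\in S. \tag{11}$$

Take $i=0$. As $r_0\ge1+\tau$ on $S$, (11) gives $r_j(x)\ge1+\tau/2$. Hence every active $z_j$ satisfies

$$\tilde b_j-b_j\ge\tau y_j/4. \tag{12}$$

*Step 2: Choice of two points.* Lemma 2(i) gives $\tilde b_n-b_n\le1<\tau y_n/4$. So $z_n$ is not active, and $b^\star<\infty$. Let $i$ be the first index with $b_i\ge b^\star$, and let $j$ be the first with $y_j\ge2y_i$. By (8), $y_i\le g\,y(b^\star)$ and $y_j\le2gy_i$. Both points are therefore active.

For $x>m$, the ratio $T$ increases with $b$. Between $b^\star$ and $b_i$, the quantity $1-T=(x-m)/(b+x)$ decreases by a factor of at most $g$. Thus $\zeta(b_i)\ge a/g$.

*Step 3: Mass lost above $m$.* Let $T=y_i/(b_i+x)$, $\ \ell=y_j/y_i-1\in[1,2g]$ and $k(u)=1-(1+u)^{-c}$. Then

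$$d(\nu_i-\nu_j)=k(\ell T)\,d\nu_i,\qquad d(\tilde\nu_i-\tilde\nu_j)=k(\tilde u)\,d\tilde\nu_i,\qquad\tilde u=\frac{\tilde b_j-\tilde b_i}{\tilde b_i+x}.$$

By (12), inequality (11) applies to this pair. It states that $1+\tilde u\ge(1-C\Lambda\eta)(1+\ell T)$ at some point of $S$. There $\ell T\ge1$, so $\tilde u/(\ell T)\ge1-C\Lambda\eta$.

The ratio $\tilde u/(\ell T)$ is a positive constant divided by $r_i(x)=1+T(\tilde b_i-b_i)/y_i$, which decreases in $x$. Hence, for all $x\ge m$, (12) gives

$$\frac{\tilde u}{\ell T}\ge(1-C\Lambda\eta)\frac{r_i(m)}{r_i(x)}\ge(1-C\Lambda\eta)\Big(1+\frac{\tau(1-T)}5\Big).$$

Let $5c_1>0$ be the minimum of $\dot k$ on $[0,4g]$. For $x\ge m$, it follows that

$$k(\tilde u)\ge\Phi(x):=k(\ell T)+c_1\tau T(1-T)-C\Lambda\eta T .$$

For large $C_0$, one has $0\le d\Phi/dT\le C$ on $[0,1]$. Since $\tilde F_i=F_i=z_i$ on $[1,\infty)$, integration by parts with (9) and (10) yields

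$$
\begin{aligned}
\int_{x>m}\Phi\,d(\tilde\nu_i-\nu_i)&=-\Phi(m)(\tilde F_i-F_i)(m)+\int_m^1(\tilde F_i-F_i)\,|\dot\Phi|\,dx\\
&\ge-C\eta D_i(m)\Big(1+\int_m^1\frac{dx}{b_i+x}\Big)\ge-C\Lambda^2\eta A_i .
\end{aligned}
$$

Furthermore, $\int T\,d\nu_i=D_i(m)$ and $\int_{x>m}T(1-T)\,d\nu_i=y_i^{-c}\zeta(b_i)\ge A_i/g$. Therefore

$$(\tilde\nu_i-\tilde\nu_j)(m,\infty)-(\nu_i-\nu_j)(m,\infty)\ge\big(c_1\tau/g-C\Lambda^2\eta\big)A_i. \tag{13}$$

Both differences of measures have total mass $z_i-z_j$. By (9) and (10) at $x=m$, the left side of (13) is thus at most $\eta(D_i(m)+D_j(m))\le C\Lambda\eta A_i$. This is a contradiction when $C_0$ is large. ∎

### B. Proof of Theorem 3

Each estimator below forms a confidence set $\mathcal V\subseteq\mathcal C_M$ and returns

$$\beta=\sup\{\tilde b(z_0):\tilde\mu\in\mathcal V\}.$$

Suppose that $\mu\in\mathcal V$ and that Lemma 4 applies to every $\tilde\mu\in\mathcal V$. Then $b_0\le\beta\le b_0+\tau y_0$. By Lemma 3(i),

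$$0\le z_0-Z(\beta)\le cW(b_0)\tau y_0\le2c\tau z_0\le\epsilon z_0,$$

which is (2). It remains to construct $\mathcal V$, first from solution draws and then from auxiliary draws. The failure probabilities in Lemma 1 are chosen to sum to at most $1/3$ over the stated budget, and a run that would exceed the budget is stopped.

**First part: solution draws.** Let $\eta_1=\eta/6\le1/100$. At any requested $z$, Lemma 1 and $C\Lambda^5/(\sigma\epsilon^2)$ draws give an estimate $\hat F_z$, equal to $z$ times the empirical distribution function, with

$$|\hat F_z-F_z|\le\eta_1(F_z+\sigma z). \tag{14}$$

Let $\mathcal V$ consist of the instances for which (14) holds at all requested points. For $\tilde\mu\in\mathcal V$, Lemma 2(ii) gives

$$|\tilde F_z-F_z|\le3\eta_1(F_z+\sigma z)\le\eta D_z.$$

This implies (9) and (10). Only a sequence of requested points satisfying (8) is still needed.

*Fixed schedule.* Take

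$$z_j=(1-\sigma/10)^jz_0, \tag{15}$$

stopping at the first point not exceeding $R^{-c}$. Lemma 2(ii) gives $(b_j/b_{j+1})^c\ge0.9$, and hence (8). There are at most $C\Lambda/\sigma$ points, so the cost is $CM^{2\kappa}\Lambda^6/\epsilon^2$. If $2\kappa>1$, the estimator described before Theorem 2 is used instead. This proves item 2.

*Adaptive schedule.* From $z=z_j>R^{-c}$, try $z'=(1-2^{-l})z$ for $l=1,2,\dots$. Let $z_{j+1}$ be the first trial that passes the test

$$\hat F_{z'}(x)\ge\tfrac34\hat F_z(x)-2\eta_1\sigma z\quad\text{for all }x. \tag{16}$$

The trial $l=1$ fails at $x=1$. If $(b(z)/b(z'))^c\ge0.8$, then $F_{z'}\ge0.8F_z$, and the trial passes by (14). By Lemma 2(ii), this occurs once $2^{-l}\le\sigma/10$. So each step makes at most $C\Lambda$ trials.

The accepted point is the midpoint of $z$ and a failed trial. Convexity of $b^{-c}$ therefore gives $b_{j+1}^{-c}\le0.9\,b_j^{-c}$. So there are at most $C\Lambda$ steps.

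By (14) and (16), $F_{j+1}\ge0.7F_j-4\eta_1\sigma z_j$. If $z_j$ is active, then $\sigma z_j\le D_j(m)\le C\Lambda F_j(m)$ by (7). Consequently,

$$\tfrac12F_j(m)\le F_{j+1}(m)\le(y_j/y_{j+1})^cF_j(m),$$

which is (8). At most $C\Lambda^2$ points are requested, which proves item 1.

**Second part: auxiliary draws.** Let $\gamma=(\eta/(C_1\Lambda^2))^{1/(1-\kappa)}$, with $C_1$ large. An estimate $\hat H$ is constructed at the end of the proof such that

$$|\hat H_z(x)-H_z(x)|\le\gamma/2\quad\text{for all }z\in(0,z_0]\text{ and all }x. \tag{17}$$

Let $\mathcal V$ consist of the instances satisfying (17). Then $|\tilde H-H|\le\gamma$ for $\tilde\mu\in\mathcal V$.

*Verification of (9).* Fix $z\le z_0$ and $x$, and let $z'=\max\{z-\gamma^{-\kappa}D_z(x),0\}$. If $z'>0$, then $z-z'\le cW(b(z))\,(b(z')-b(z))$. It follows that $b(z')+x\ge\gamma^{-\kappa}(b(z)+x)/c$, and so

$$F_{z'}(x)\le c^c\gamma^{1-\kappa}D_z(x).$$

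This also holds if $z'=0$, where $F_{z'}$ is taken to be zero. By Lemma 2(iii),

$$\tilde F_z(x)\ge\int_{z'}^z(H_{z''}(x)-\gamma)\,dz''\ge F_z(x)-(1+c^c)\gamma^{1-\kappa}D_z(x). \tag{18}$$

This gives (9).

*Verification of (10).* Exchanging the two instances in (18) gives $\tilde F_z\le F_z+C\gamma^{1-\kappa}\tilde D_z$. It thus suffices to prove that $\tilde D_z(m)\le C\Lambda^2D_z(m)$ for active $z$.

Let $h=2^{-c-1}\tilde\Pi_\lambda[m,m^+]$. By (7) and $|\tilde H-H|\le\gamma$, one has $h\ge1/(C\Lambda)\ge2\gamma$. Write $\tilde b=\tilde b(z)$. For $b'\in[\tilde b,2\tilde b+m]$,

$$h\tilde W(\tilde b)\le\int_{[m,m^+]}(b'+x)^{-c-1}d\tilde\mu\le\tilde W(b')\le\tilde W(\tilde b).$$

The values $z'=\tilde Z(b')$ therefore fill a subinterval of $(0,z]$ of length at least $ch\tilde D_z(m)$. On it, $\tilde H_{z'}(m^+)\ge h$, and so $H_{z'}(m^+)\ge h/2$. Lemma 2 and Lemma 3(i) now give

$$\tfrac c2h^2\tilde D_z(m)\le F_z(m^+)\le D_z(m^+)\le2D_z(m),$$

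as required. Lemma 4 thus applies with the sequence (15).

*Construction of $\hat H$.* Use the grid $(1-\gamma\sigma/C)^jz_0$, ending at the first point with $z^{-1/c}\ge C/\gamma$. It has at most $C\Lambda/(\gamma\sigma)$ points, and $\log b$ varies by at most $C\Lambda$ along it. By Lemma 2, $H_z$ varies by at most $\gamma/10$ between consecutive points, and also below the last point.

By Lemma 1, $C\Lambda/\gamma^2$ draws estimate $H_z$ at one point within $\gamma/20$. Doing so at every grid point gives (17) and proves item 4.

For item 3, estimate $H_z$ at the two ends of the grid. Then recursively bisect each interval of indices whose endpoints are not adjacent and whose endpoint estimates differ somewhere by more than $\gamma/5$. By Lemma 2(iv), $\log b$ varies by at least $\gamma/C$ across a bisected interval. Hence at most $C\Lambda/\gamma$ intervals are bisected at each of at most $C\Lambda$ depths.

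On an interval that is not bisected, the true endpoint functions differ by at most $3\gamma/10$. By monotonicity of $H_z$ in $z$, either endpoint estimate satisfies (17) throughout that interval. The cost is $C\Lambda^3/\gamma^3$, which proves item 3. ∎

### C. Discussion of Results

The exponent $\kappa$ has a direct interpretation. The inequality $\sigma z\le D_z(0)$ in Lemma 2 states that

$$\frac{d\Pi_\lambda}{dP_\lambda}\le M^\kappa .$$

The two-point instances of Theorem 1 attain this bound up to a constant. As $\lambda$ decreases, their solution starts to condense on the minimizers, much as in Bose–Einstein condensation. Once this has happened, the solution barely depends on the reference mass of the minimizers, although (2) depends on it strongly.

Draws are most informative at the onset of condensation. There the solution gives the minimizers mass of order $M^{-\kappa}$, whereas the auxiliary measure gives constant mass to both points. This accounts for the factor $M^\kappa$ between the two kinds of draws. The onset occupies a window of regularization factors of relative width of order $M^{-\kappa}$, which accounts for the cost of a fixed schedule.

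Three consequences for the ODE of [1] follow.

- For the reverse relative entropy and the Jensen–Shannon divergence, integrating the ODE with solution draws on any predetermined grid saves at most logarithmic factors over plain Monte Carlo from $Q$.
- For every $\alpha$-divergence with $\alpha<1$, adaptive access to the auxiliary measure restores a polylogarithmic cost.
- By Theorem 2, no such guarantee follows from smoothness and strict convexity of $f$ alone.

The lower bounds concern the access model of Definition 1, and do not exclude methods that exploit further structure of the risk. The upper bounds count draws rather than arithmetic operations. The powers of $\Lambda$, and the power of $\epsilon$ for auxiliary draws, have not been optimized. For the Jensen–Shannon divergence, the adaptive exponent is only shown to be at least $1/2$.

## VI. Conclusions

The number of draws needed to normalize an ERM-$f$DR solution has been determined, up to logarithmic factors at fixed tolerance, for all $\alpha$-divergences with $\alpha<1$. Unlike in the Gibbs case, exact samplers for the whole regularization path leave a cost polynomial in $M$, with exponent $(1-\alpha)/(2-\alpha)$. Adaptivity and access to the auxiliary measure of the ODE together remove this cost, and neither does so alone. For a general smooth $f$, even their combination may give essentially no advantage over sampling the reference measure.
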